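# Side Information and False Stochastic Dominance: A Multivariate Ballot Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

This study asks how much protection side information offers against false dominance when portfolios are optimized under Stochastic Dominance (SD) constraints with Empirical Likelihood (EL) probabilities. The $K$ base assets equal an interior benchmark plus noise which is independent of it. One of the two series is exchangeable, and the side information concerns the noise. No reweighting of $T$ observations can push the chance of in-sample dominance below the chance that a random permutation of $T$ objects has fewer than $K$ cycles, about 0.94 for $K=10$ and $T=250$. Under moment and non-degeneracy conditions, the probability that the optimizer reports a gain equals, up to $O(\log K/\sqrt K)$, the probability that a Poisson variable with mean $\min\{\log T,\log^+(1/\eta)\}$ is below $K-1$. Here $\eta>0$ is the implied information ratio. For bounded IID noise with zero mean, the critical number of assets is therefore $\frac12\log T$, and restrictions on fewer than $K-1$ factor means do not move it. With a non-zero mean, false dominance need not vanish in large samples.

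**Key words:** Stochastic Dominance, Empirical Likelihood, False dominance, Ballot theorem. **JEL Classification:** C14, C61, G11

## 1 Introduction

Post, Karabatı and Arvanitis (2017), henceforth PKA, build portfolios in two stages. EL first tilts the sample probabilities to respect side information about factor means. A linear program then maximizes the implied mean among the portfolios which dominate a benchmark by second-order SD (SSD).

The characteristic error of this procedure is false dominance: the solution dominates in the sample but not in the population. PKA show that side information sharpens the estimates for a given portfolio, and they regard a finite-sample theory as out of reach. This leaves a natural question. Does side information make false dominance less likely, and how precise must it be to do so?

The present study answers the question for a 'noise market', in which the deviations of the assets from the benchmark are independent of the benchmark. Under regularity conditions, and up to an error which vanishes as $K$ grows, the data and the side information matter only through $T$ and the implied information ratio $\eta$. For $1/T\le\eta\le1$, the optimizer reports a gain when $K$ is well above $\log(1/\eta)$, and does not when $K$ is well below it. Each further asset thus has to be offset by dividing $\eta$ by $e$. Reductions below $1/T$ achieve nothing more.

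Sampling error in SD analysis has been studied at least since Kroll and Levy (1980). Davidson and Duclos (2013) explain why dominance cannot be established in the tails. Arvanitis (2025) derives upper bounds for the probability of false dominance under norm constraints. The concern here is the value of that probability and its dependence on the implied probabilities.

The closest mathematical work concerns the chance that a random walk in $\mathbb R^d$ stays in some half-space. Improving on Eldan (2014) and Tikhomirov and Youssef (2017), Kabluchko, Vysotsky and Zaporozhets (2017) compute it exactly in two cases. Their formulas give a transition near $d=\frac12\log T$ for symmetric steps, and near $d=\log T$ for steps which sum to zero. Reweighted returns generally belong to neither case.

Bolotin and Zaporozhets (2026) remove symmetry by rewriting the probability in terms of the cycles of a random permutation. The resulting expression still depends on the steps. A variant of their identity is the starting point below.

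The new result is an evaluation of that expression for a deterministic set of steps with any non-zero sum. It recovers the locations of both known transitions, fills the range between them, and covers steps with a drift. It is a high-dimensional counterpart of the classical ballot theorem (Takács (1967)), in which the chance of staying ahead equals the average step.

## 2 Methodology

### 2.1 Preliminaries

Let $X_1,\dots,X_T\in\mathbb R^K$ be the observed returns. Portfolios are convex combinations of the base assets, and the benchmark $\tau$ has strictly positive weights. Put $d:=K-1$ and

$$Y_t:=\langle\tau,X_t\rangle,\qquad \varepsilon_t:=(X_{1,t}-Y_t,\dots,X_{d,t}-Y_t).$$

The vector $\varepsilon_t$ contains the 'active returns'. Each portfolio has returns $Y_t+\langle h,\varepsilon_t\rangle$ for a tilt $h$ which is a one-to-one linear function of its weights. The benchmark has $h=0$, and the feasible tilts include a neighborhood of zero.

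A portfolio dominates the benchmark by SSD if its expected shortfall is no larger at any threshold:

$$\mathbb E\,(y-Y-\langle h,\varepsilon\rangle)^+\le\mathbb E\,(y-Y)^+\quad\text{for all }y.\tag{1}$$

### 2.2 Stage One: Implied Probabilities

Side information is a closed convex set $\mathcal M\subseteq\mathbb R^d$ which contains the mean active return. Bounds on the means of long-short factors are an example. The EL probabilities solve

$$\max\sum_t\log p_t\quad\text{s.t.}\quad\sum_tp_t=1,\quad\sum_tp_t\varepsilon_t\in\mathcal M.\tag{2}$$

Equal probabilities are used if (2) has no solution. Until Section 3.4, however, $p_1,\dots,p_T$ may be any positive probabilities, including the blockwise ones of Kitamura (1997).

Define the weighted active returns $x_t:=Tp_t\varepsilon_t$, their average $\bar x$, and $\Sigma_x:=T^{-1}\sum_t(x_t-\bar x)(x_t-\bar x)'$. If $\Sigma_x$ is non-singular, the 'implied information ratio' is

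$$\eta:=(\bar x'\Sigma_x^{-1}\bar x)^{1/2}.$$

With equal probabilities, this is the largest in-sample ratio of active mean to tracking error.

### 2.3 Stage Two: False Dominance

The second stage maximizes the mean subject to (1), with expectations taken under $p$. Let $\mathcal D$ be the event that the optimal value exceeds the implied mean of the benchmark.

**Assumption 2.3.1:** *(a) The series $(Y_t)$ has no ties and is independent of $(\varepsilon_t)$. (b) The probabilities depend on $(\varepsilon_t)$ only. (c) Either $(Y_t)$ is exchangeable, or $(\varepsilon_t)$ is exchangeable and permuting it permutes $p$ in the same way.*

Either series may thus have arbitrary dynamics if the other is exchangeable. Part (b) excludes moment conditions on the benchmark itself, such as the bound which PKA place on the market factor.

Suppose that returns are stationary, that $Y$ is bounded, and that $\mathbb P[\langle h,\varepsilon\rangle<0]>0$ for all $h\ne0$. By independence, every $h\neq0$ violates the population version of (1) at $y=\operatorname{ess\,inf}Y$. In that case, every occurrence of $\mathcal D$ is a false dominance.

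Order the observations by increasing $Y_t$, and let $S_k$ be the sum of the first $k$ vectors $x_t$. The following characterization is essentially that of Shalit and Yitzhaki (1994) and Post (2003).

**Lemma 2.3.2:** *A portfolio other than $\tau$ dominates under $p$ if and only if some $h\ne0$ satisfies*

$$\langle h,S_k\rangle\ge0,\quad k=1,\dots,T.\tag{3}$$

*The event $\mathcal D$ occurs if and only if (3) has a solution with $\langle h,S_T\rangle>0$.*

Under Assumption 2.3.1, the order is uniformly random given the unordered collection $x=\{x_t\}$. The conditional probability of $\mathcal D$ is therefore

$$\Psi(x):=\text{the fraction of the }T!\text{ orders for which (3) has a solution with }\langle h,S_T\rangle>0.$$

## 3 Finite-sample Properties

This section evaluates $\Psi$ and applies the result to EL. Proofs are in the Appendix.

### 3.1 Additional notation and assumptions

Let $N_T$ be the number of cycles of a uniform random permutation of $\{1,\dots,T\}$. Its mean is $\sum_{n\le T}1/n$. Write

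$$G_d(\ell):=\mathbb P[\mathrm{Poisson}(\ell)<d]=e^{-\ell}\sum_{j<d}\frac{\ell^j}{j!}.$$

The collection $x$ is in 'general position' if, for every partition of the dates into at most $d$ sets, the sums of the $x_t$ over those sets are linearly independent.

**Assumption 3.1.1:** *The matrix $\Sigma_x$ is non-singular. For a constant $L\ge1$, the vectors $\xi_t:=\Sigma_x^{-1/2}(x_t-\bar x)$ satisfy*

$$\frac1T\sum_t|\xi_t|^4\le Ld^2,\qquad\frac1T\#\{t:|\xi_t|^2<d/L\}\le\frac L{\sqrt d}.$$

The average of $|\xi_t|^2$ is $d$. The assumption only limits the frequency of very large and very small observations. It allows for skewness and for common stochastic volatility.

### 3.2 A Floor for Every Reweighting

Draw a uniform permutation and give each cycle $c$ the payoff vector $v_c:=\sum_{t\in c}x_t$. This defines a market with $N_T$ states. An 'arbitrage' is a tilt $h$ with $\langle h,v_c\rangle\ge0$ in all states and a strict inequality in at least one.

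**Lemma 3.2.1:** *$\Psi(x)$ is the probability that this market admits an arbitrage.*

This is a weak-inequality variant of Bolotin and Zaporozhets (2026, Theorem 1.1). In a noise market, finding a dominating portfolio in $T$ observations is as easy as finding an arbitrage in about $\log T$ states.

**Proposition 3.2.2:** *Under Assumption 2.3.1, some portfolio other than $\tau$ dominates under $p$ with probability at least $\mathbb P[N_T\le d]$. If $x$ is in general position, then also $\Psi(x)\ge\mathbb P[N_T\le d]$.*

The floor requires no moment condition, and it holds however accurate the side information is.

### 3.3 The Ballot Theorem

**Theorem 3.3.1:** *Let $x_1,\dots,x_T\in\mathbb R^d$, $d\ge2$, satisfy Assumption 3.1.1 and have $\eta>0$. Suppose that $T\ge e^{\sqrt d}$ or that $x$ is in general position. Then*

$$|\Psi(x)-G_d(\ell)|\le C_L\frac{\log d}{\sqrt d},\qquad\ell:=\min\Big\{\log T,\ \log^+\frac1\eta\Big\},\tag{4}$$

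*where $C_L$ depends only on $L$.*

For $1/T\le\eta\le1$, the approximation equals $\eta\sum_{j<d}\log^j(1/\eta)/j!$, which does not involve $T$. Its first term is the average step of the classical ballot theorem.

The proof counts how many of the $d$ degrees of freedom each cycle uses. A cycle of length $n$ contributes noise of order $\sqrt n$ and drift $n\eta$, while the total payoff available is $\eta T$. There are three main cases.

- If the noise is large relative to the drift but small relative to the total, the cycle imposes one random inequality. It uses half a degree of freedom.
- If the noise exceeds the total, the tilt must almost cancel it. The cycle uses a full degree of freedom.
- If the drift exceeds the noise, the cycle uses none.

Cycle lengths have intensity $dn/n$, and the expected total is about $\ell$.

### 3.4 The Value of Side Information

The event $\mathcal D$ is unaffected by a linear change of coordinates for the active returns. Their covariance matrix is therefore normalized to the identity, so that the norm of their mean is the population information ratio.

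**Assumption 3.4.1:** *(a) The $\varepsilon_t$ are IID with identity covariance and mean $\mu$, $|\mu|\le1$. (b) The vector $z_t:=\varepsilon_t-\mu$ satisfies $|z_t|\le d^L$, $\mathbb E|z_t|^4\le Ld^2$ and $\mathbb P[|z_t|^2<d/L]\le L/\sqrt d$. (c) The probabilities are given by (2), with $\mu\in\mathcal M$. (d) $d\ge2$ and $T\ge e^{\sqrt d}$.*

**Corollary 3.4.2:** *Under Assumptions 2.3.1 and 3.4.1, there is a constant $C_L'$ such that $|\mathbb P[\mathcal D]-G_d(\ell^*)|\le C'_L\log d/\sqrt d$ in each of the following cases.*

*(i) $\mu=0$, and $\mathcal M$ contains two points $\pm m$ with $|m|\ge T^{-1/2}$. Then $\ell^*=\frac12\log T$.*

*(ii) $\mu=0$, and $\mathcal M$ contains two points $\pm m$ with $|m|=\rho\in(0,T^{-1/2}]$ and no point of norm above $d\rho$. Then $\ell^*=\min\{\log T,\log(1/\rho)\}$.*

*(iii) $|\mu|\ge d^2T^{-1/2}$. Then $\ell^*=\log(1/|\mu|)$, for any $\mathcal M$.*

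Case (i) includes the plug-in approach, $\mathcal M=\mathbb R^d$. It also includes all correct convex restrictions on fewer than $d$ factor means, because $\mathcal M$ then contains a line through zero. Even exact knowledge of all but one of the active means leaves the critical number of assets at $\frac12\log T$.

Case (ii) shows what does move the threshold. Bounds of width $T^{-\alpha}$ on all the means, $\frac12\le\alpha\le1$, raise it to $\alpha\log T$. By Proposition 3.2.2, no reweighting can prevent in-sample dominance once $K$ is well above $\log T$.

### 3.5 Decision errors in large samples

In case (iii), the approximation does not depend on $T$. For example, let $Y_t$ be IID uniform, let $z_t$ be uniform on $[-\sqrt3,\sqrt3]^d$, and let $|\mu|=\frac12$. Impose one correct equality on the first active mean. Assumption 3.4.1 holds with $L=4$ for large $T$, and no other portfolio dominates the benchmark in the population. Hence

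$$\limsup_{T\to\infty}\ \mathbb P[\text{the solution dominates in the population}]=O\!\left(\frac{\log K}{\sqrt K}\right).$$

The example meets the assumptions of Proposition 3.3.1 of PKA, which states that this probability tends to one. That proposition therefore needs a further condition. Its proof uses uniform convergence, which cannot exclude portfolios whose violations of (1) are arbitrarily small. The example concerns whether a violation occurs and does not imply that it is economically large.

### 3.6 Illustration

The floor can be evaluated at the data dimensions used by PKA, with $T=250$.

| $K$ | 10 | 17 | 49 |
|---|---|---|---|
| $\mathbb P[N_T\le K-1]$ | about 0.94 | above 0.9998 | above $1-10^{-33}$ |

The entries follow from $\mathbb E s^{N_T}=\prod_{n\le T}(n-1+s)/n$. The last two use Markov's inequality with $s=4$ and $s=12$.

At these dimensions, the existence of an in-sample dominating portfolio is little evidence against a noise market. The out-of-sample results of PKA are a different kind of evidence and are not affected.

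## 4 Concluding Remarks

In a regular noise market with many assets, side information affects false dominance only through the logarithm of the implied information ratio. Improvements in estimation precision which are substantial for a given portfolio are negligible on this scale.

The error bound in (4) is informative only for large $K$, and the sharp decay rate under side information for fixed $K$ is not determined here. Dependence between the active returns and the benchmark, and moment conditions on the benchmark itself, destroy the random order on which the proofs rely. These cases are left for further research.

## Appendix

**Proof for Lemma 2.3.2:** Expected shortfall is convex in $h$. If $h$ dominates, so does $sh$ for $0<s\le1$, and the gain in the mean keeps its sign. It therefore suffices to consider tilts small enough to be feasible and to preserve the order of the $Y_t$.

SSD is equivalent to dominance of the integrated quantile functions. For a small tilt, their difference is piecewise linear, starts at zero, and equals $\langle h,S_k\rangle/T$ at the $k$-th cumulated probability. Its final value is the gain in the mean. ■

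**Proof for Lemma 3.2.1:** Spitzer (1956, Theorem 2.2) shows, for any real numbers, that the maximum of zero and their partial sums in random order has the same law as the sum of the positive parts of their cycle sums. Apply this to the numbers $-\langle h,x_t\rangle$. For every $h$, the number of orders satisfying (3) equals the number of permutations with $\langle h,v_c\rangle\ge0$ for all $c$.

On the set $\{h:\langle h,S_T\rangle=1\}$, this is an identity between two sums of indicator functions of closed convex sets. The Euler characteristic is a linear functional on the span of such indicators which equals one on every non-empty closed convex set (Barvinok (2002, Section I.7)). The two sums thus contain equally many non-empty sets. Since $\sum_cv_c=S_T$, this is the claim. ■

**Proof for Proposition 3.2.2:** In general position, $N_T\le d$ implies that the system $\langle h,v_c\rangle=1$ is solvable. Lemma 3.2.1 gives the second claim.

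For a fixed order, the arrays for which (3) has a unit solution form a closed set. There are finitely many orders. Hence every order which has a solution for a sufficiently small perturbation of $x$ also has one for $x$. Perturbing $x$ into general position gives the first claim. ■

**Conventions for Theorem 3.3.1.** It suffices to treat large $d$. If $T<e^{\sqrt d}$ and $x$ is in general position, then Proposition 3.2.2 and Markov's inequality show that $\Psi(x)$ and $G_d(\ell)$ are both $1-O(d^{-1/2})$. Assume from now on that $T\ge e^{\sqrt d}$.

After a linear change of coordinates, $x_t=\eta u+\xi_t$ with $|u|=1$. Put

$$D:=d+\ell,\qquad\delta:=D^{-A},\qquad M:=\delta^{-8},\qquad n_*:=\min\{\eta^{-2},\eta^2T^2\}\le T.$$

Here $A$ is a large absolute constant. The notation $a\lesssim b$ means $a\le D^cb$ for large $d$, with an absolute exponent $c$ which does not depend on $A$. A statement is 'likely' if it fails with probability $O(1/D)$. Constants in $O(\cdot)$ may depend on $L$ and $A$. Since $D\le\log^2T+\log T$, the sample size exceeds any fixed power of $D$ for large $d$.

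Checking the ranges $\eta\ge T^{-1/2}$, $T^{-1}\le\eta<T^{-1/2}$ and $\eta<T^{-1}$ gives

$$\ell=\tfrac12\log^+n_*+\log^+\frac{T}{\max\{1,\eta^2T^2\}}.\tag{5}$$

The following facts about cycles are standard (Arratia, Barbour and Tavaré (2003, Chapter 1)).

- Given their lengths, the cycles form a uniformly random partition.
- The number $k$ of cycles with lengths in a set $I\subseteq\{1,\dots,T\}$ has mean $\sum_I1/n$. Its $r$-th factorial moment is at most $(\sum_I1/n)^r$, so $\mathbb E2^k\le\exp\sum_I1/n$.
- The counts for the lengths $n\le b$ are within $O(b/T)$, in total variation, of independent Poisson$(1/n)$ variables.

Finally, every Poisson law gives mass at most $j^{-1/2}$ to $j\ge1$. Changing $\ell$ or $d$ by $O(\log d)$ therefore changes $G_d(\ell)$ by $O(\log d/\sqrt d)$.

**Lemma A.1:** *Let $\gamma_1,\dots,\gamma_f$ be independent standard normal vectors in $\mathbb R^r$, with $f,r\ge1$. Define the margin $\kappa:=\max_{|h|=1}\min_j\langle h,\gamma_j\rangle$.*

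*(a) $\mathbb P[\kappa>0]=\mathbb P[\mathrm{Bin}(f-1,\frac12)<r]$.*

*(b) $\mathbb P[|\kappa|\le s]\le2r^{3/2}f^{1/2}s$.*

*(c) If $f\le r$, the smallest singular value of the matrix with rows $\gamma_j$ is below $s$ with probability at most $f^{3/2}s$.*

**Proof:** Part (a) is the theorem of Wendel (1962).

Part (b) is a condition-number bound of the kind studied by Bürgisser, Cucker and Lotz (2010). Add $y$ to the $i$-th coordinate of every $\gamma_j$. The margin is convex in $y$, and the $i$-th coordinate of a maximizer is a subgradient. The values of $y$ at which $|\kappa|\le s$ and some subgradient has modulus at least $r^{-1/2}$ have total length at most $4s\sqrt r$. The average of the $i$-th coordinates is independent of the deviations from it and of the other coordinates, and its density is at most $\sqrt{f/2\pi}$. Every unit vector has a coordinate of modulus at least $r^{-1/2}$, so summing over $i$ proves (b).

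For (c), the smallest singular value is at least $f^{-1/2}$ times the least distance from a row to the span of the others. Each such distance is below $y$ with probability at most $y$. ■

**Lemma A.2:** *Let $\xi_1,\dots,\xi_T$ lie in a space of dimension at most $D$, with zero average, identity covariance and $T^{-1}\sum|\xi_t|^3\lesssim1$. Draw $J\le D^2$ disjoint blocks uniformly, with sizes $n_j\ge M$ and $\sum n_j<T$. Put*

$$g_j:=n_j^{-1/2}\sum_{t\in\text{block }j}\xi_t,\qquad w_j:=\sqrt{n_j/T},\qquad\theta:=\big(1+\sqrt{1-|w|^2}\big)^{-1}.$$

*The blocks can be coupled with independent standard normal vectors $\gamma_j$ so that, likely,*

$$\max_j\Big|g_j-\gamma_j+\theta w_j\sum_iw_i\gamma_i\Big|\lesssim\delta.\tag{6}$$

**Proof:** The first step is the coupling of Hájek (1960). Order the sizes increasingly and let $k_j:=n_1+\dots+n_j\le Jn_j$. Draw IID uniform $U_t$, and let block $j$ contain the dates whose $U_t$ has rank in $(k_{j-1},k_j]$. Define $\tilde g_j$ like $g_j$, but summing over the dates with $TU_t\in(k_{j-1},k_j]$.

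The sums over $\{\text{rank}\le k\}$ and $\{TU_t\le k\}$ differ, up to sign, by the sum over a simple random sample of size $|\mathrm{Bin}(T,k/T)-k|$. The difference has second moment at most $D\sqrt k$. Hence $\mathbb E|g_j-\tilde g_j|^2\le4D\sqrt{k_j}/n_j\lesssim\delta^4$.

Since $\sum\xi_t=0$, we have $\tilde g=\sum_t\chi_t\otimes\xi_t$, where the $\chi_t$ are IID and centered, with coordinates

$$n_j^{-1/2}\big(1\{k_{j-1}<TU_t\le k_j\}-n_j/T\big).$$

The covariance of $\tilde g$ is $(I-ww')\otimes I$. Moreover, $\mathbb E|\chi_t|^3\le8J/(T\sqrt M)$, so the third absolute moments of the summands total $\beta\lesssim\delta^4$.

Smoothing an indicator function with $N(0,\delta^2I)$ noise gives third directional derivatives of size $O(\delta^{-3})$. Replace the summands one at a time by normal vectors with the same covariance, as in Lindeberg's method. After adding the noise, $\tilde g$ and its normal counterpart are then within $O(\beta/\delta^3)\lesssim\delta$ in total variation. Couple them maximally. The two noise vectors likely have norm $\lesssim\delta$, and $(I-ww')^{1/2}=I-\theta ww'$ gives (6). ■

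**Proof for Theorem 3.3.1:** By Lemma 3.2.1, it suffices to bound the probability of an arbitrage. A cycle of length $n$ is called 'free' if $M\le n\le n_*/M$. Let $f$ be the number of free cycles.

*Step 1: Upper bound.* Call a cycle 'pinned' if $M\max\{1,\eta^2T^2\}\le n\le T/M$, and let $q$ be the number of pinned cycles. By (5) and Markov's inequality, $f+q\le D^2$ is likely. Condition on the lengths.

Free and pinned cycles satisfy $n\le T/M$ and $n\eta^2\le1/M$. For pinned cycles, the latter holds because their existence forces $\eta^2T\le1$. Apply Lemma A.2 to both classes together. Likely,

$$|v_c/\sqrt{n_c}-\gamma_c|\lesssim\delta,\qquad|\gamma_c|\lesssim1.$$

Let $h$ be an arbitrage of unit length. Every cycle has $0\le\langle h,v_c\rangle\le\langle h,S_T\rangle\le\eta T$. Thus $|\langle h,\gamma_c\rangle|\lesssim\delta$ for pinned cycles, and $-\langle h,\gamma_c\rangle\lesssim\delta$ for free cycles.

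If $q\ge d$, Lemma A.1(c) applied to $d$ pinned cycles likely rules this out. If $q<d$, it likely places $h$ within distance $\lesssim\delta$ of a unit vector in the subspace orthogonal to the pinned $\gamma_c$. This subspace has dimension $d-q$ and is independent of the free $\gamma_c$. If $f\ge1$, their margin on it satisfies $-\kappa\lesssim\delta$. By Lemma A.1(b), this event differs from $\{\kappa>0\}$ by probability $O(1/D)$. Lemma A.1(a) yields

$$\Psi(x)\le\mathbb P[q+\mathrm{Bin}(f,\tfrac12)\le d]+O(1/D),$$

a bound which also covers $f=0$.

Up to total variation $O(1/M)$, the variable $q+\mathrm{Bin}(f,\frac12)$ is Poisson. By (5), its mean is $\ell+O(\log D)$. This proves the upper bound if $\ell\le2d$. If $\ell>2d$, the mean exceeds $3d/2$, and Chebyshev's inequality shows that $\Psi(x)$ and $G_d(\ell)$ are both $O(1/d)$. Assume therefore that $\ell\le2d$, so that $D\le3d$.

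*Step 2: Removing the short cycles.* Call a cycle 'short' if $n<M$. Let $k$ be their number and $R$ their total length. Outside an event of probability $O(\log d/\sqrt d)$, $k\le\sqrt d$ and $R\le Md$. Given the lengths, their dates may be treated as drawn with replacement, at a cost of $R^2/T$ in probability.

Let $V$ be the span of their centered sums $\zeta_c:=\sum_{t\in c}\xi_t$. We claim that $\operatorname{dist}(u,V)\ge\frac12$ with probability $1-O(\log d/\sqrt d)$.

Add the sums one at a time. Let $\Pi$ project on the orthogonal complement of those added so far, and let the next sum $\zeta$ have $n$ terms. It reduces the squared distance from $u$ by $\Delta:=\langle\Pi u,\zeta\rangle^2/|\Pi\zeta|^2\le1$, where $\Delta:=0$ if $\Pi\zeta=0$. For any $b>0$,

$$\mathbb E\Delta\le n/b+\mathbb P[|\Pi\zeta|^2<b].$$

If $n\ge\sqrt d$, take $b=nd/4$. The variable $|\Pi\zeta|^2$ has mean at least $nd/2$ and variance at most $nLd^2+2n^2d$. Chebyshev's inequality gives $\mathbb E\Delta=O(d^{-1/2})$.

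If $n<\sqrt d$, take $b=d/(2L)$. Let $\xi$ be one term of $\zeta$, and let $W$ be spanned by the other terms and the earlier sums. Then $|\Pi\zeta|\ge\operatorname{dist}(\xi,W)$. The projection of $\xi$ on $W$ has expected squared norm at most $2\sqrt d$. Assumption 3.1.1 and Markov's inequality give $\mathbb P[|\Pi\zeta|^2<b]\le5L/\sqrt d$, so again $\mathbb E\Delta=O(d^{-1/2})$.

Since $\mathbb Ek=O(\log d)$, Markov's inequality proves the claim.

Condition on all lengths and on the dates in the short cycles, and restrict $h$ to $V^\perp$, of dimension $d'\ge d-k$. A short cycle then pays $n_c\eta\langle h,u\rangle$, which is positive when $\langle h,u\rangle>0$.

The projections of the remaining $\xi_t$ on $V^\perp$ sum to zero. The removed dates likely have $\sum|\xi_t|^2\le T/2$, so the covariance of the projections lies between $\frac12I$ and $2I$. Standardize again and retain the notation $x_t=\eta u+\xi_t$. This changes $\eta$ and $T$ by factors of at most four and preserves the moment bound of Lemma A.2. Such factors do not affect the estimates below. Classes of cycles continue to be defined by the original $\eta$ and $T$.

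*Step 3: Constructing an arbitrage.* Call a cycle 'long' if $n\ge M\max\{1,\eta^{-2}\}$. The 'remainder' is the union of the long cycles or, if there are none, one longest cycle. Let $Z$ contain the cycles which are not short, not free and not in the remainder, and let $q':=|Z|$.

Likely, $J:=f+q'\le D^2$. The remainder then has size $n_0\ge T/(J+1)$. Apply Lemma A.2 to the free cycles and to $Z$. Since $w_c\lesssim\delta^4$ for free cycles, it is likely that all $|\gamma_c|\lesssim1$ and

$$|g_c-\gamma_c|\lesssim\delta\ \ (c\text{ free}),\qquad\big\|\mathbf G-(I-\theta w_Zw_Z')\Gamma\big\|\lesssim\delta.\tag{7}$$

Here $\mathbf G$ and $\Gamma$ have rows $g_c$ and $\gamma_c$, $c\in Z$. The eigenvalues of $I-\theta w_Zw_Z'$ are at least $\sqrt{1-|w|^2}\ge(J+1)^{-1/2}$.

Suppose that $q'\le d'-2$. By Lemma A.1(c) and (7), the restriction of $\mathbf G$ to $u^\perp$ likely has a right inverse of norm $\lesssim1$.

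The subspace $u^\perp\cap\ker\Gamma$ has dimension $d'-q'-1$ and is independent of the free $\gamma_c$. By Lemma A.1(a) and (b), with probability at least

$$\mathbb P[\mathrm{Bin}(f,\tfrac12)\le d'-q'-2]-O(1/D),\tag{8}$$

it contains a unit vector $h_0$ with $\langle h_0,\gamma_c\rangle\ge D^{-4}$ for all free cycles.

Put $a:=\sqrt\delta$. By (7), $|\mathbf G(h_0+au)|\lesssim a$. There is thus $h_1\in u^\perp$ with $|h_1|\lesssim a$ such that $h:=h_0+au+h_1$ satisfies $\mathbf Gh=0$. For large $A$, $|h|\le2$. The payoffs are

$$\langle h,v_c\rangle=\sqrt{n_c}\,\langle h,g_c\rangle+n_c\eta a.$$

They are positive on $Z$. They are positive on the free cycles too, because $\langle h,g_c\rangle$ differs from $\langle h_0,\gamma_c\rangle$ by an amount $\lesssim a$.

A long cycle has a positive payoff if $|g_c|<\sqrt{n_c}\,\eta a/2$. Since $\mathbb E|g_c|^2\le d$, this fails with probability at most $4d/(n_c\eta^2\delta)$. The expected sum of $1/(n_c\eta^2)$ over the long cycles is $O(1/M)$, so all of them likely have positive payoffs.

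If there are no long cycles, the remainder is a single cycle. The centered sums add up to zero, so its payoff is

$$n_0\eta a-\sum_{c\text{ free}}\sqrt{n_c}\,\langle h,g_c\rangle.$$

The first term is $\gtrsim\eta T\delta^{1/2}$. The second is $\lesssim\eta T\delta^4$ in modulus, because $n_*\le\eta^2T^2$. The payoff is positive, and $h$ is an arbitrage.

*Step 4: Counting.* Averaging (8) gives

$$\Psi(x)\ge\mathbb P[k+q'+\mathrm{Bin}(f,\tfrac12)\le d-2]-O(\log d/\sqrt d).$$

By the bound on $\mathbb E2^k$ for cycle counts, the number of cycles longer than $T/M$ is likely $O(\log d)$. The contribution of the other cycles is bounded by a variable which is Poisson up to total variation $O(1/M)$. Lengths in $Z$ lie between $\max\{1,n_*/M\}$ and $\min\{T,M\max\{1,\eta^{-2}\}\}$. By (5), the Poisson mean is therefore at most $\ell+O(\log d)$. Hence $\Psi(x)\ge G_d(\ell)-O(\log d/\sqrt d)$. ■

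**Proof for Corollary 3.4.2:** Take $d$ large and put $b:=d^L$. Write $\omega$ for any quantity bounded by $T^{-1/2}$ times a power of $d$ which depends only on $L$. By Chebyshev's inequality, the following hold with probability $1-O(1/d)$:

- $|\bar z|\le dT^{-1/2}$;
- the sample covariance $\hat\Sigma$ is within $\omega$ of $I$;
- the average of $|z_t|^4$ and the frequency of $|z_t|^2<d/L$ are within $\omega$ of their expectations.

The weights $T^{-1}\{1-\bar z'\hat\Sigma^{-1}(z_t-\bar z)\}$ are then positive and give the $z_t$ zero mean, so (2) has a solution. Put $\hat m:=\sum p_tz_t$. By EL duality (Owen (2001, Chapter 3)) and the first-order condition on $\mathcal M$, there is a multiplier $\nu$ with

$$Tp_t=\frac1{1+\langle\nu,z_t-\hat m\rangle},\qquad\langle\nu,m-\hat m\rangle\le0\quad\text{for }m\in\mathcal M-\mu.\tag{9}$$

It follows that $\bar z-\hat m=\tilde\Sigma\nu$, where $\tilde\Sigma:=\sum p_t(z_t-\hat m)(z_t-\hat m)'$. Taking $m=0$ in (9) gives

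$$\frac{|\nu|^2}{2(1+2b|\nu|)}\le\nu'\tilde\Sigma\nu\le|\nu||\bar z|,$$

so $|\nu|\le4|\bar z|$. Consequently, $\max_t|Tp_t-1|\le\omega$, $\|\tilde\Sigma-I\|\le\omega$ and $|\hat m|\le9dT^{-1/2}$.

These bounds give $\|\Sigma_x-I\|\le\omega$ and $\max_t|\xi_t-z_t|\le\omega$. Assumption 3.1.1 thus holds with $2L$, and $\eta$ is within a factor two of $|\mu+\hat m|$. In case (iii), it follows that $\eta>0$ and $\ell=\ell^*+O(1)$.

In cases (i) and (ii), apply (9) to $\pm m$:

$$|\langle\nu,m\rangle|\le\langle\nu,\hat m\rangle\le4dT^{-1/2}|\hat m|.$$

By the Berry-Esseen theorem, $|\langle\bar z,m\rangle|\ge|m|/(d\sqrt T)$ with probability $1-O(1/d)$. Furthermore, $\nu=\bar z-\hat m+(I-\tilde\Sigma)\nu$, and the last term has norm below $1/(3d\sqrt T)$. If $|\hat m|<1/(3d\sqrt T)$, then $|\langle\nu,m\rangle|\ge|m|/(3d\sqrt T)$, and hence $|\hat m|\ge|m|/(12d^2)$. In either event,

$$|\hat m|\ge\frac{\min\{|m|,T^{-1/2}\}}{12d^2}.$$

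From above, $|\hat m|\le9dT^{-1/2}$ in case (i), and $|\hat m|\le d\rho$ in case (ii). In both cases, $\eta>0$ and $\ell=\ell^*+O(\log d)$. Apply Theorem 3.3.1 and take expectations, using $\mathbb P[\mathcal D]=\mathbb E\Psi(x)$. ■
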